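# Few samples, much computation: worst-case transfer by iterated random computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-training on random computation is usually justified by showing that the source of the data dominates a large class of distributions. A finite model, trained on finitely many samples, need not inherit this property. We prove guarantees for the trained model when its samples come from a buffer that is repeatedly overwritten by random programs. The programs must be able to read many entries, and must have time to run the learner and its loss. The generator is not told what either of these is.

With a buffer of size $2^{O(n)}$, a learner whose bounded held-out loss is at most $\varepsilon$, except with probability $\delta$, has expected loss $O(\varepsilon)+\delta+e^{-n}$ on *every* $n$-bit string. The constant is exponential in the code length of the learner and loss, and independent of the string. We apply this to learners that nearly minimize size-penalized log loss over a family closed under mixtures. From polynomially many samples, they come within a constant expected number of bits, on every string, of any computable predictor that some polynomial-size model dominates.

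Independent samples from the universal distribution itself, with failed runs replaced by zeros, do not give this guarantee: we construct a learner of the same kind that fails with up to $2^{n/5}$ of them. The exponential cost of generation is unavoidable when the loss is a black box.

## 1 Introduction

Real data is limited, and the outputs of random programs are not. Models pre-trained on such outputs make useful predictions on tasks they have never seen, including natural language [4, 7, 9]. Bloem [4] calls this *universal pre-training*, and proposes that it lets us exchange data for computation.

The standard explanation has two steps. The source of the synthetic data *dominates* a broad class of distributions, so it predicts almost as well as any member. Then, a perfectly trained model equals its source.

The second step is fragile. Suppose that the distribution we care about has weight $2^{-k}$ in the source. A model can fail completely on this distribution while its held-out error grows by only $2^{-k}$. For a page of English, $k$ is presumably large. To rule out such a failure by this argument, we need an exponentially accurate model.

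So we ask: can random computation produce a *small* training set that makes a *small* model universal?

The familiar picture is a monkey typing programs into a computer. Imagine instead a long line of monkeys who share a filing cabinet. Each types a program, which may consult the cabinet, and whose output replaces one of the files. Very occasionally, a monkey types our own training script, followed by an instruction to copy a file on which the resulting model does badly. This is rare, but its probability has nothing to do with how complicated that file is. A file on which training keeps failing will therefore multiply, until it is common enough to show up in the held-out loss.

The cabinet is a version of the buffer in [4], where it serves as an inexpensive stand-in for independent sampling. We show that it can do something that independent sampling from the universal distribution cannot.

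Our positive results assume that the random programs can read many entries and have time to run the learner and loss. Their constants are exponential in the length of that code. Our contributions are as follows.

1. **Transfer to every string.** With an exponentially large buffer, the held-out loss of any computable learner bounds its expected loss on each individual string (Theorem 4.2). This concerns a single model, trained once, with any computable bounded loss.

2. **A tradeoff between data and computation.** With a buffer of any size $B$, the factor $2^k$ no longer multiplies the held-out loss. It moves to a separate term, where it is divided by $B$ (Theorem 4.3 and Table 1). For an individual string, the role of $k$ is played by its computational depth.

3. **Domination after training.** Suppose that some model of size $s\geq n$ dominates a computable predictor, in a family closed under mixtures. Near-optimal penalized training on $O(n^3s)$ samples from an exponential buffer then has constant expected regret against that predictor on every string (Theorem 4.5). We do not assume that any model can approximate the source of the training data.

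4. **Separations.** The third result is false for independent samples from the universal distribution, with failed runs replaced by zeros, for a specially constructed learner (Theorem 4.7). For black-box losses, exponential computation is necessary, and iteration does not help if each program reads only one entry (Theorem 4.8).

| Training data | Bound on the expected loss under a distribution $\nu\le 2^k m^0$ |
|---|---|
| Independent samples from $m^0$ | $2^k(\varepsilon+\delta)$ |
| A buffer of size $B$, refreshed from $m^0$ | $O(\varepsilon\log B)+\delta+4S\,2^k/B$ |

*Table 1: The model has $S$ bits, and its held-out loss on its own training distribution exceeds $\varepsilon$ with probability $\delta$. The first row is the usual change of measure. The second is Corollary 4.4.*

## 2 Preliminaries

Our data are strings in $X=\{0,1\}^n$. We write $\log$ for the binary logarithm and $y_+$ for $\max(y,0)$.

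Every program receives a *parameter string* $z$, which lists $n$ and the other numerical parameters introduced below. A *constant* may depend on the code of the programs involved, but not on $z$ or on $x\in X$. We say that $q$ *dominates* $b$ if $q(x)\geq a\,b(x)$ for all $x$ and some constant $a>0$. The *regret* of $q$ against $b$ on $x$ is $\log(b(x)/q(x))$.

Let $U$ be a universal prefix-free machine, which reads a codeword for a program and then simulates that program on the rest of its input. The *universal distribution* $m(x\mid z)$ is the probability that $U$ outputs $x$ when it is given $z$ and fed random bits. It is lower semicomputable, meaning that it is the limit of a computable nondecreasing sequence of rationals. We use one further fact [16, Section 4.3].

> **Universality.** If $\nu(x\mid z)\geq 0$ is lower semicomputable and $\sum_x\nu(x\mid z)\le 1$ for every $z$, then there is a constant $a>0$ with $m(x\mid z)\geq a\,\nu(x\mid z)$ for all $x$ and $z$.

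We fix a *base source* $m^0$, which is any distribution on $X$ computable from $z$. It may be noise, the output of a random finite-precision LSTM, or a time-bounded universal distribution. The *depth* of $x$ relative to this source is

$$d(x)=\log\frac{m(x\mid z)}{m^0(x)}.$$

It counts the bits of regularity in $x$ that the base source misses. For a time-bounded universal distribution, it is a standard form of computational depth [2, 11].

A *learner* $A$ is a randomized program that maps $N$ strings to a *model* $\theta$. The model lies in a set $\Theta$ of at most $2^S$ elements, with $S\geq2$. A *loss* is a program that computes a dyadic rational $\ell(\theta,x)\in[0,1]$.

We need the following form of Occam's razor [5].

**Lemma 2.1.** *For each $\theta\in\Theta$, let $Y_1(\theta),\dots,Y_K(\theta)$ be independent variables in $[0,1]$ with mean $y(\theta)$. Let*

$$D=\max_{\theta\in\Theta}\Big(\tfrac12Ky(\theta)-\sum_i Y_i(\theta)\Big).$$

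*Then $\mathbb E D_+\le S$ and $\Pr(D>2S)\le e^{-S}$.*

*Proof.* On $[0,1]$ we have $e^{-Y}\le1-Y/2$, so $\mathbb E e^{-Y_i(\theta)}\le e^{-y(\theta)/2}$. Multiplying over $i$ and summing over $\theta$ gives $\mathbb Ee^D\le2^S$. The second claim now follows from Markov's inequality. By Jensen's inequality, $\mathbb ED_+\le\ln(1+2^S)\le S$. ∎

## 3 Related work

**Universal pre-training.** Prior-fitted networks [18] learn to imitate a Bayesian predictor from samples of its prior. Grau-Moya et al. [9] apply this to Solomonoff's prior, and prove consistency given unlimited data and a model that can represent the source. Bloem [4] introduces iteration and the buffer, and proves domination results for the source.

Li and Teng [17] study imperfect models. From a bound on the KL divergence between the source and the model, they derive guarantees on average over the training prior, and over test priors that it dominates. These depend on the domination constant, as in the first row of Table 1.

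Cowsik et al. [7] find experimentally that a generator which adapts to the learner scales better than a fixed universal prior. Our generator is not trained, and our results do not analyze their method.

**Average case and worst case.** Li and Vitányi [15] show that the average running time of an algorithm under $m$ is proportional to its worst case. The reason is that the worst input has a short description. They also use $m$ for learning under simple distributions [14]. The first argument does not extend to a model *trained on* $m$, since its worst input depends on $m$. Theorem 4.7 shows that the conclusion fails too.

Overheads exponential in computational depth appear in [1, 11]. Samplers that run an algorithm to find its hard instances appear in [10].

**Boosting.** Keeping the examples on which a model fails is the idea behind boosting by filtering [8, 19], which is the closest ancestor of our argument. A booster controls the data and combines the models it trains. Here, filtering is one rare operation among arbitrary others, and none of the models it trains is kept. To handle this, we average the growth rate of a logarithmic abundance over time, as is done in population dynamics [12].

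The proof of Theorem 4.5 uses the optimality condition for maximum-likelihood mixtures [13]. It also uses the observation that a size-penalized minimizer cannot be improved much by a small modification [3].

## 4 In theory

We first define the generator and identify one program in it that favors hard strings. We then derive the transfer theorems and apply them to log-loss training. Finally, we show what goes wrong with less iteration or less computation.

### 4.1 Iterative sampling from a buffer

Let $C$ be a class of randomized programs with a prior $p(c)$. Each program can read entries of a buffer by their index, and returns a string in $X$.

Our default is the *universal class*. We feed $U$ random bits for at most $\tau$ steps, and return $0^n$ if it has not produced a string in $X$. A program with codeword length $|c|$ then has weight $p(c)=2^{-|c|}$.

The buffer size $B$ is a power of two. We set $L=1+\log B$ and take any horizon $T\geq LB$.

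**Algorithm 1: Generating a training set**

```
buffer ← B independent samples from m⁰
t ← uniform on {0, …, T−1}

repeat t times:
    i ← uniform position in the buffer
    with probability 1/2:  y ← sample from m⁰        # a reset
    otherwise:             c ← sample from p;  y ← c(buffer)
    buffer[i] ← y

return N entries, drawn uniformly with replacement
```

Let $\theta$ be the output of $A$ on this training set. Its *held-out loss* $h$ is the average of $\ell(\theta,\cdot)$ over the final buffer, which is its expected loss on one further draw. Fix a tolerance $\varepsilon$ such that $1/\varepsilon$ is an integer, and define

$$\delta=\Pr(h>\varepsilon),\qquad f(x)=\mathbb E\,\ell(\theta,x).$$

Both are taken over the randomness of generation and training. We can estimate $\delta$ from synthetic data alone. The quantity we want to bound is $f(x)$, the zero-shot loss on $x$.

The argument rests on the following program.

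**Algorithm 2: The filter $F$**

```
θ ← A(N entries, drawn uniformly with replacement)

repeat 1/ε times:
    x ← uniform entry of the buffer
    with probability ℓ(θ, x):  return x

return 0ⁿ
```

**Filter assumption.** *The class $C$ contains $F$, and lets it run to completion.* We write $\kappa=p(F)/2>0$ for the probability that a step runs $F$.

In the universal class, this holds for every learner and loss for which $\tau$ is large enough. The code of $F$ consists of the code of $A$ and $\ell$ and a fixed wrapper, so $\kappa$ is a constant. We assume nothing about the other programs. They may erase hard strings, or flood the buffer with easy ones.

For the analysis, we run the loop for all $T$ steps. Let $Z_t(x)$ be the number of copies of $x$ after $t$ steps. Let $\theta_t$ be a model trained on $N$ draws from that buffer, with held-out loss $h_t$. Put

$$g_t(x)=\mathbb E\big[\ell(\theta_t,x)\,\mathbf 1\{h_t\le\varepsilon\}\ \big|\ \text{the buffer after } t \text{ steps}\big],\qquad \bar g(x)=\frac1T\sum_{t<T}\mathbb E\,g_t(x).$$

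Since $\ell\le1$, we have

$$f(x)\le\bar g(x)+\delta.\tag{1}$$

We measure abundance by the harmonic numbers $H(Z)=1+\frac12+\dots+\frac1Z$, with $H(0)=0$. For $Z\le B$, these lie in $[0,L]$.

**Lemma 4.1.** *Under the filter assumption, conditional on any history up to step $t$ in which $Z_t(x)\geq1$,*

$$\mathbb E\big[H(Z_{t+1}(x))-H(Z_t(x))\big]\ \geq\ \frac1B\Big(\frac{\kappa\,g_t(x)}{4\varepsilon}-1\Big).$$

*Proof.* Write $Z=Z_t(x)$. Suppose that the filter runs and trains a model $\theta$ with held-out loss $h\le\varepsilon$. Each trial succeeds with probability $h$, so the filter returns $x$ with probability at least

$$\frac ZB\,\ell(\theta,x)\sum_{j=0}^{1/\varepsilon-1}(1-h)^j\ \geq\ \frac ZB\,\ell(\theta,x)\,\frac{1-(1-\varepsilon)^{1/\varepsilon}}{\varepsilon}\ \geq\ \frac{Z\,\ell(\theta,x)}{2\varepsilon B}.$$

Given the buffer, the filter's model has the same distribution as $\theta_t$. Therefore the new entry $y$ satisfies

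$$\Pr(y=x)\geq\frac{\kappa Zg_t(x)}{2\varepsilon B}.$$

The overwritten entry $y'$ equals $x$ with probability $Z/B$. Checking the four cases gives

$$H(Z_{t+1}(x))-H(Z)\ \geq\ \frac{\mathbf 1\{y=x\}}{Z+1}-\frac{\mathbf 1\{y'=x\}}{Z}.$$

Take expectations and use $Z/(Z+1)\geq\frac12$. ∎

The other programs cannot spoil this bound because they do not choose which entry they overwrite. They remove copies of $x$ at a fixed rate, while the filter adds copies at a rate that grows as $\varepsilon$ shrinks.

### 4.2 Transfer to every string

**Theorem 4.2.** *Under the filter assumption, for every $x\in X$,*

$$f(x)\ \le\ \frac{8\varepsilon}{\kappa}+\delta+e^{-Bm^0(x)/2}.$$

*In particular, if $m^0\geq2^{-n-1}$ everywhere and $B\geq n2^{n+2}$, the last term is at most $e^{-n}$ for all $x$.*

*Proof.* When $Z_t(x)=0$, the harmonic number cannot decrease. Over $T$ steps it increases by at most $L$ in total. Summing Lemma 4.1 thus gives

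$$\frac{\kappa}{4\varepsilon B}\sum_{t<T}\mathbb E\big[g_t(x)\mathbf 1\{Z_t(x)\geq1\}\big]\ \le\ \frac TB+L\ \le\ \frac{2T}B.$$

It follows that $\bar g(x)\le8\varepsilon/\kappa+\max_t\Pr(Z_t(x)=0)$.

Now condition on the sequence of overwritten positions. Each position either holds its initial sample, or was last written at a step of its own, which was a reset with probability $\frac12$. These coins and samples are independent across positions. Hence $\Pr(Z_t(x)=0)\le(1-m^0(x)/2)^B\le e^{-Bm^0(x)/2}$, and (1) completes the proof. ∎

Three features of this bound deserve comment.

1. The complexity of $x$ does not appear in the factor that multiplies $\varepsilon$.
2. The bound does not deteriorate as we iterate longer. By comparison, the domination constants in [4] shrink exponentially with the number of iterations.
3. In the universal class, one generator serves all learners and losses that fit within its time limit, each with its own $\kappa$.

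### 4.3 Trading data for computation

Theorem 4.2 needs a buffer large enough to contain $x$. A smaller buffer also gives a guarantee for strings that it will almost certainly never contain.

**Theorem 4.3.** *Under the filter assumption, let $\gamma=8(3+\log B)\,\varepsilon/\kappa+\delta$. Then*

$$\sum_{x\in X}m^0(x)\,\big(f(x)-\gamma\big)_+\ \le\ \frac{4S}{B}.$$

*Proof.* Let $E=\{x:f(x)>\gamma\}$, which is a fixed, non-random set. We follow the entries that arrive in $E$ by a reset.

To treat all times alike, declare each initial entry to be a reset by an independent fair coin. Call a position *marked* if its last write was a reset that produced a string in $E$. Let $I_t$ be the set of marked positions after $t$ steps, and let $u_{t,i}$ be the entry at position $i$.

At a fixed time, the marks and the marked strings are independent across positions, as in the previous proof. For $x\in E$, a position is marked and holds $x$ with probability $m^0(x)/2$. In particular, $\mathbb E|I_t|=R$, where $R=Bm^0(E)/2$.

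*The loss on marked entries.* Consider the potential

$$\Phi_t=\sum_{i\in I_t}H\big(Z_t(u_{t,i})\big).$$

A newly marked position adds a nonnegative term. A marked position is overwritten with probability $1/B$, in which case we lose a term of at most $L$. Lemma 4.1 applies to every $u_{t,i}$, since that string is in the buffer. Therefore

$$\mathbb E[\Phi_{t+1}-\Phi_t]\ \geq\ \frac1B\,\mathbb E\sum_{i\in I_t}\Big(\frac{\kappa\,g_t(u_{t,i})}{4\varepsilon}-1-L\Big).$$

Sum over $t<T$, and use $\Phi_0\geq0$, $\mathbb E\Phi_T\le LR$ and $LB\le T$. We obtain

$$\frac1T\sum_{t<T}\mathbb E\sum_{i\in I_t}g_t(u_{t,i})\ \le\ \frac{4\varepsilon}{\kappa}(L+2)R.\tag{2}$$

*From marked entries to all of $E$.* Fix $t$. Apply Lemma 2.1 to the $B$ variables $Y_i(\theta)=\mathbf 1\{i\in I_t\}\,\ell(\theta,u_{t,i})$. For all $\theta\in\Theta$ at once,

$$\frac B4\sum_{x\in E}m^0(x)\,\ell(\theta,x)\ \le\ \sum_{i\in I_t}\ell(\theta,u_{t,i})+D_+,\qquad\text{with }\mathbb ED_+\le S.$$

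Substitute $\theta_t$, multiply by $\mathbf 1\{h_t\le\varepsilon\}$, take expectations and average over $t$. By (2),

$$\sum_{x\in E}m^0(x)\,\bar g(x)\ \le\ \frac{8\varepsilon}{\kappa}(L+2)\,m^0(E)+\frac{4S}B.$$

With (1), this says that $\sum_{x\in E}m^0(x)(f(x)-\gamma)\le4S/B$, which is the claim. ∎

**Corollary 4.4.** *Under the filter assumption:*

*(a) Every distribution $\nu\le2^km^0$ satisfies $\sum_x\nu(x)f(x)\le\gamma+4S\,2^k/B$.*

*(b) For the universal class, there is a constant $a'$ such that every $x$ with $m^0(x)>0$ satisfies $f(x)\le\gamma+a'S\,2^{d(x)}/B$.*

*Proof.* For (a), use $f\le\gamma+(f-\gamma)_+$ and Theorem 4.3.

For (b), generation and training take a bounded number of steps, so $f$ and $\gamma$ are computable from $z$. By Theorem 4.3, the computable function $\frac B{4S}m^0(x)(f(x)-\gamma)_+$ sums to at most one. By universality, it is at most a constant times $m(x\mid z)$. Divide by $m^0(x)$. ∎

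This makes precise one version of the tradeoff proposed in [4]. To reach a fixed small loss on strings of depth $d$, we need a buffer of order $S2^d$. The held-out loss only has to be of order $1/(d+\log S)$, with $\delta$ a small constant. The generator bears the whole exponential cost.

### 4.4 Domination after training

So far, a small held-out loss has been a hypothesis. We now prove it for penalized maximum likelihood.

Consider a family of models with prefix-free descriptions. A model $\theta$ has size $|\theta|$, the length of its description. It defines a distribution $q_\theta$ on $X$ with computable rational values. We assume two properties.

- **Floor.** Every $q_\theta(x)$ is at least $2^{-2n}$.
- **Mixtures.** For any $\theta,\theta'$ and $1\le j\le n$, the distribution $(1-2^{-j})q_\theta+2^{-j}q_{\theta'}$ has a model of size at most $|\theta|+|\theta'|+n$.

Finite mixtures of finite-precision autoregressive networks form such a family, if we average each network with the uniform distribution.

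Fix $s\geq n$ and $\eta=2^{-j}$, with $5\le j\le n$. We use $N=3ns/\eta^2$ samples, and the objective

$$J(\theta)=-\frac1N\sum_{i=1}^N\log q_\theta(x_i)+\frac\eta s\,|\theta|.$$

A learner is *$\eta$-optimal* if, on every training set, its output has objective within $\eta$ of the minimum. It may choose among such models in any way.

Let $b:X\to(0,1]$ be a computable, rational-valued *benchmark*. For instance, $b$ may be the Bayesian mixture over a class of sources, scaled by a constant. For the filter we use the loss

$$\ell(\theta,x)=\eta\,\Big\lceil\min\Big(\frac{b(x)}{q_\theta(x)},\frac1\eta\Big)\Big\rceil,\qquad\text{with tolerance }\varepsilon=16\eta.$$

The learner itself knows nothing about $b$ or $\ell$.

**Theorem 4.5.** *Suppose that some model $\theta^*$ of size at most $s$ has $q_{\theta^*}\geq b$ everywhere. Let an $\eta$-optimal learner be trained on the output of Algorithm 1, under the filter assumption, with $m^0\geq2^{-n-1}$ and $B\geq n2^{n+2}$. Put $\Gamma=130/\kappa$. Then the trained model $\theta$ has size at most $3ns/\eta$, and the following hold.*

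*(a) For every $x\in X$,*

$$\mathbb E\log\frac{b(x)}{q_\theta(x)}\ \le\ \log\Gamma+2n\Gamma\sqrt{\frac{3ns}{N}}.$$

*(b) Suppose that $\eta\le1/(64\Gamma)$, and let $\bar q$ be the average of the models from $n$ independent runs. With probability at least $1-2^{-n}$,*

$$\bar q(x)\ \geq\ \frac{b(x)}{128\,\Gamma}\qquad\text{for all }x\in X\text{ simultaneously.}$$

*Proof.* Write $q=q_\theta$ and $q^*=q_{\theta^*}$.

*Size.* By the floor, $\frac\eta s|\theta|\le J(\theta)\le J(\theta^*)+\eta\le2n+2\eta$. So $|\theta|\le S$, where $S=3ns/\eta$. There are at most $2^S$ such models, and $S/N=\eta$.

*Training loss.* Compare $q$ with $q'=(1-\eta)q+\eta q^*$. This mixture has a model at most $s+n\le2s$ bits larger than $\theta$. By $\eta$-optimality,

$$\frac1N\sum_i\log\frac{q'(x_i)}{q(x_i)}\le3\eta.$$

On the other hand, $q'/q\geq(1-\eta)(1+\eta q^*/q)$. We have $\log(1-\eta)\geq-2\eta$, and $\log(1+y)\geq\min(y,1)$ for $y\geq0$. Since $q^*\geq b$,

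$$\log\frac{q'(x)}{q(x)}\ \geq\ -2\eta+\min\Big(\frac{\eta\,b(x)}{q(x)},1\Big)\ \geq\ \ell(\theta,x)-3\eta.$$

Thus the average of $\ell(\theta,\cdot)$ over the training set is at most $6\eta$.

*Held-out loss.* Given the buffer, the training strings are independent draws from it. By Lemma 2.1, $h\le12\eta+4S/N=16\eta$, except with probability $e^{-S}\le\eta$. This is true whatever the buffer contains, so $\delta\le\eta$.

*Transfer.* Theorem 4.2 now gives $f(x)\le128\eta/\kappa+\eta+e^{-n}\le\Gamma\eta$. Writing $r=b(x)/q(x)$, we conclude that

$$\mathbb E\min(r,1/\eta)\le\Gamma.\tag{3}$$

For (a), the floor gives $r\le2^{2n}$, so

$$\log r\le\log\min(r,1/\eta)+2n\,\mathbf 1\{r>1/\eta\}.$$

By (3) and the inequalities of Jensen and Markov, the expectation is at most $\log\Gamma+2n\Gamma\eta$. Finally, $\eta=\sqrt{3ns/N}$.

For (b), inequality (3) gives $\Pr(r>64\Gamma)\le1/64$. The probability that this happens in at least half of the $n$ runs is at most $2^n64^{-n/2}=2^{-2n}$. By a union bound, except with probability $2^{-n}$, every $x$ receives probability at least $b(x)/(64\Gamma)$ from at least half of the models. ∎

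With $\eta$ of order $1/n$, part (a) gives constant regret from $O(n^3s)$ samples. Part (b) is domination in the usual sense, now for a trained predictor of polynomial size.

The constant $\Gamma$ does not depend on $\theta^*$. Nobody needs to know this model, and it need not have been found by any efficient method. If the architecture *can* match a computable predictor on every sequence at size $s$, then pre-training on the buffer makes it do so, up to a constant number of bits in expectation.

### 4.5 The universal distribution is not enough

One might suspect that the buffer succeeds merely because it approximates $m$. We show that $m$ itself does not give Theorem 4.5.

Let $\mu$ be the distribution obtained by running $U$ without a time limit, and recording $0^n$ whenever it does not produce an $n$-bit string. Thus $\mu(x)=m(x\mid z)$ for $x\ne0^n$. Let $\alpha=1-\mu(0^n)$.

The idea is that a learner can estimate $\alpha$ from its samples, although $\mu$ rarely produces a string that begins with the digits of $\alpha$. This gives the learner a fixed place in which to fail unnoticed.

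Let $k<n$ be computable from $z$. For $1\le i<2^k$, let the *cell* $X_i$ consist of the strings whose first $k$ bits spell $i$. Other indices denote empty cells. Put $i^*=\lfloor2^k\alpha\rfloor$. The next lemma adapts Chaitin's proof that the halting probability is random [6].

**Lemma 4.6.** *There is a constant $a>0$ such that $\mu(X_i)\le7\cdot2^{-k}/a$ whenever $|i-i^*|\le2$.*

*Proof.* For $x\ne0^n$, let $\mu_j(x)$ be computable nonnegative approximations that increase to $\mu(x)$. Let $\alpha_j$ be their sum.

Define a partial computable function $\varphi(i)$ as follows. Wait for the first $j$ with $\alpha_j>(i-3)2^{-k}$, and return the first $y\ne0^n$ in $X$ with $\mu_j(y)\le2^{-k}$. Such a $y$ exists because $2^n-1\geq2^k$.

The function $y\mapsto\sum_{i:\varphi(i)=y}\mu(X_i)$ is lower semicomputable and sums to at most one. By universality, $\mu(\varphi(i))\geq a\,\mu(X_i)$ wherever $\varphi$ is defined.

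If $|i-i^*|\le2$, then $(i-3)2^{-k}<\alpha$, so $\varphi(i)$ is defined. At the stage $j$ where it is chosen, the mass still to be enumerated is $\alpha-\alpha_j<6\cdot2^{-k}$. Hence $\mu(\varphi(i))\le7\cdot2^{-k}$. ∎

To *flatten* a cell is to spread the model's probability for that cell uniformly over its strings. In other words, the model switches to coin flips after one particular prefix. This preserves the floor. We assume that the family allows it, by a computable operation that adds at most $3n$ bits.

Our benchmark is the simplest in-context Markov model, Laplace's rule. For a string with $v$ ones,

$$b(x)=\frac1{(n+1)\binom nv}.$$

**Theorem 4.7.** *Let the family allow flattening, and let $A$ be any learner whose objective $J$ is always within $\eta/2$ of the minimum. There is a learner $A'$, which calls $A$ once, counts strings, and flattens at most three cells, with the following property.*

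*Let $n$ be sufficiently large, $s\geq n^3$ and $N=3ns/\eta^2\le2^{n/5}$. Then $A'$ is $\eta$-optimal. Yet there is a string $x$ such that, when $A'$ is trained on $N$ independent samples from $\mu$,*

$$\log\frac{b(x)}{q_\theta(x)}\geq0.4\,n\qquad\text{with probability at least }1-3e^{-6n}.$$

*Proof.* Let $k=\lfloor\log(\sqrt s/\eta)\rfloor$. Then $N4^{-k}\geq3n$, and so $k\le n/10$.

The learner $A'$ runs $A$. It then computes the fraction $\hat\alpha$ of training strings different from $0^n$, and selects the cells with index within one of $\lfloor2^k\hat\alpha\rfloor$. If these contain at most a fraction $\eta/(8n)$ of the training set, it flattens them.

Flattening raises the log loss of an affected string by at most $2n$, and so raises the average by at most $\eta/4$. It raises the penalty by at most $9n\eta/s\le\eta/4$. Thus $A'$ is $\eta$-optimal on every training set.

Now sample from $\mu$. We have $\alpha<1$ because $m(0^n\mid z)>0$. Also, $\alpha\geq m(1^n\mid z)$, which is bounded below by a constant. Since $2^k\geq\sqrt s$, we get $1\le i^*<2^k$ for large $n$.

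Let $W$ be the union of the cells with index within two of $i^*$. By Hoeffding's inequality, except with probability $3e^{-2N4^{-k}}\le3e^{-6n}$, two things hold: $|\hat\alpha-\alpha|\le2^{-k}$, and the fraction of training strings in $W$ is at most $\mu(W)+2^{-k}$. For large $n$, Lemma 4.6 bounds this fraction by

$$\Big(\frac{35}a+1\Big)2^{-k}\ \le\ \Big(\frac{35}a+1\Big)\frac{2\eta}{\sqrt s}\ \le\ \frac\eta{8n}.$$

On this event, the selected cells lie in $W$ and include $X_{i^*}$. So $X_{i^*}$ is flattened.

Let $x$ consist of the $k$ bits of $i^*$ followed by zeros. Then $q_\theta(x)\le2^{k-n}\le2^{-0.9n}$. Since $x$ has at most $n/10$ ones, $b(x)\geq2^{-0.47n}/(n+1)$. The ratio exceeds $2^{0.4n}$ for large $n$. ∎

The string $x$ does not depend on the sample, so averaging $n$ independent runs does not help.

If Laplace's rule has a model of size $s$, Theorem 4.5 applies to this same learner $A'$. Trained on polynomially many samples from the buffer, it has constant expected regret on every string. Trained on the universal distribution, it has linear regret on some string, even at exponential sample sizes.

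### 4.6 What the computation is needed for

The filter uses the loss only by evaluating it. For generators of that kind, the exponential cost cannot be removed. Nor can we restrict each program to a single earlier sample, as in the hierarchy of distributions analyzed in [4].

Let $m^0$ be uniform. For $w\in\{0,1\}^k$ with $k\le n$, let $\ell_w(\theta,x)$ be one if $x$ begins with $w$, and zero otherwise. The uniform distribution on these strings is at most $2^km^0$, and every model has loss one on it.

**Theorem 4.8.** *Suppose that the generator can learn about $w$ only by evaluating $\ell_w$.*

*(a) For any generator that makes at most $Q$ evaluations, there is a $w$ with $\mathbb Eh\le(Q+1)2^{-k}$.*

*(b) Suppose that in Algorithm 1 every program reads at most one entry and makes at most $\tau$ evaluations. Then, however large $B$ and $T$ are, there is a $w$ with $\mathbb Eh\le(\tau+1)2^{-k}$.*

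*Proof.* The quantity $\mathbb Eh$ is the probability that a uniformly drawn final entry begins with $w$. Fix all randomness, including this draw, and consider the *null run*, in which every evaluation returns zero.

For (a), suppose that none of the evaluated strings in the null run begins with $w$, and neither does the drawn entry. Then the run with $\ell_w$ is identical, and its entry has loss zero. This excludes at most $Q+1$ values of $w$. Average over the randomness and over $w$.

For (b), trace the drawn entry backward through the null run: to the step that wrote it, then to the step that wrote the entry read there, and so on. Stop at a reset, an initial entry, or a program that reads nothing.

A program chooses its one index before seeing any entry. The potential chain is therefore determined by the overwritten positions and by the programs and their coins, independently of which steps are resets. Each step is a reset with probability $\frac12$, so the chain contains at most one program in expectation.

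If no string evaluated along the chain begins with $w$, induction along the chain shows that the run with $\ell_w$ produces the same drawn entry. We thus exclude at most $\tau+1$ values of $w$ in expectation, and average as before. ∎

The exponential dependence of $1/\kappa$ on code length is also unavoidable for a generator fixed in advance. Some $k$-bit prefix $w$ has expected frequency at most $2^{-k}$ in its output. The loss $\ell_w$ takes only $k+O(\log k)$ bits to describe, and its worst case is at least $2^k$ times its expected held-out loss.

## 5 In practice

We report no experiments, and our theorems do not cover the implementation in [4]. There, one small LSTM rewrites a whole batch of a small buffer, and each output depends on two earlier entries. Our programs write one entry at a time, and one of them must read up to $N+1/\varepsilon$ entries and train a model.

The results do suggest a modification. The prior in Theorems 4.2, 4.3 and 4.5 is arbitrary, so someone who knows the learner need not wait for the filter to be drawn by chance. They can give it weight $\frac12$, and leave the other half to random LSTMs or any other source. Then $\kappa=\frac14$, and the leading term of Theorem 4.2 is $32\varepsilon$.

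The loss in Section 4.4 also indicates what to filter for. It selects strings on which the model does badly *relative to a benchmark*. A filter on raw log loss would favor noise, on which no model can improve.

## 6 Discussion

Domination by a source does not by itself give a guarantee for a model trained on that source. Theorem 4.7 shows this even for the universal distribution and a nearly optimal learner. A sufficiently large buffer of sufficiently capable random programs does give one, because its contents respond to what training on them produces. In this setting, the dependence between samples that iteration creates is what makes the guarantee possible.

### 6.1 Limitations and future work

**Cost.** The training set and the model are polynomial in size, but the generator needs exponential time and memory to cover all strings. In the universal class, $1/\kappa$ is also enormous for any realistic learner. Theorem 4.8 leaves room for cheaper generators that inspect the inside of the model.

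**Scope of the guarantee.** For a single model, we bound the expected loss on each string. The simultaneous bound uses an average of $n$ models. Theorem 4.5 assumes near-optimal training, which we do not establish for gradient descent. It covers only benchmarks that a small model can match, so it does not give efficient Solomonoff induction. We prove nothing about finetuning.

**Scope of the separation.** The learner in Theorem 4.7 is designed to fail. It shows what cannot be deduced from good optimization, and does not show that ordinary training fails in this way. Its proof uses the frequency of failed runs. We leave open whether the result holds for every universal machine when those runs are discarded.

### 6.2 Social impact

Exchanging data for computation has an energy cost. In Corollary 4.4, doubling the buffer extends the guarantee by about one bit of depth, and Theorem 4.8 shows that black-box generators cannot improve this rate in the worst case. These results therefore give little reason to expect large returns from scaling blind generation alone.
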